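# Nudge-Bandit: Optimal Use of a Fallible Human in Linear Recourse Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A physician who advises a learning algorithm is right about some patients, wrong about others, and rarely available. We determine, up to logarithmic factors, what such advice is worth in linear recourse bandits and in linear contextual bandits with arbitrary action sets. With $K$ treatments, $d$ features, $T$ patients and any tolerance $\Delta\le1$, our algorithm has regret $\sum_t\min\{\eta_t,\Delta\}+\tilde O(Kd^2/\Delta)$, where $\eta_t$ is the human's unobserved error on patient $t$. It consults the human $T\Delta^2/d^2$ times in expectation, and both the patients and the human may be adaptive adversaries. When $d\gtrsim\log T$ and $T\gtrsim Kd^2$, we prove that these algorithms dominate all policies. Given any policy, one choice of $\Delta$ matches its worst-case regret for every profile of human errors at once, up to logarithmic factors and an additive $\tilde O(Kd^2)$, with at most $K$ more queries. In particular, if the human errs on $n$ unknown patients and can be asked $Q\in[K,T/d^2]$ times, the minimax regret is $\tilde\Theta(d\sqrt{Kn}+Kd\sqrt{T/Q})$.

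## 1 Introduction

Suppose a clinic treats a stream of patients with a chronic disease. For each patient it selects one of $K$ treatments and a *recourse*, which is a feasible change to mutable features such as diet or blood sugar. Cao, Gao and Keyvanshokooh (2024) modeled this task as a linear recourse bandit. They showed that an algorithm working alone has regret $\tilde O(M)$, where
$$M:=d\sqrt{KT}.$$
They then asked how a physician can help. Good advice should lower the regret (*warm start*), bad advice should do limited harm (*robustness*), and the physician should seldom be asked (*human effort*).

Their HR-Bandit algorithm has regret $\tilde O(\min\{\eta T,M\})$ under two conditions. The human's error must be at most a known $\eta$ on every patient, and all confidence widths must stay within a constant factor of each other. The effort bound also assumes eigenvalue growth, and it scales at least as $\eta^{-2}$. It is therefore at least linear in $T$ in the range $\eta T\le M$ where the advice helps. This leaves open which combinations of the three guarantees are possible. It also leaves out a human who is usually right but occasionally far off, which is the behavior simulated in their experiments.

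We settle both questions with one inequality. Our algorithm, Nudge-Bandit, satisfies
$$\mathsf{Regret}(T)\le\sum_{t=1}^T\min\{\eta_t,\Delta\}+\tilde O\Big(\frac{Kd^2}{\Delta}\Big).\tag{1}$$
The minimum is taken *patient by patient*. This is so even though the algorithm never observes the human's error $\eta_t$ and sees only a fraction $\Delta^2/d^2$ of the human's proposals. For $1\le\lambda\le T/M$, the choice $\Delta=\lambda M/T$ gives:

- **Warm-start guarantee:** the regret exceeds the human's own regret by at most $\tilde O(M/\lambda)$.
- **Robustness guarantee:** the regret is $\tilde O(\lambda M)$ whatever the human does.
- **Human-effort guarantee:** the expected number of queries is $K\lambda^2$, independent of $d$ and $T$.

Inequality (1) also lets the team beat both of its members. Fix $K$ and $d$, and let the human make large errors on $\sqrt T$ patients. The human alone and the algorithm alone each have worst-case regret of order $\sqrt T$. With $\sqrt T$ queries, the team has regret $\tilde O(T^{1/4})$.

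Our contributions are the following.

1. We prove (1) with high probability, for arbitrary recourse sets and with no condition on the design matrices (Theorem 1). The algorithm runs in polynomial time for two-norm, Mahalanobis and box constraints (Lemma 1).
2. We prove that the sum in (1) is necessary for every error profile (Theorem 2). The number of queries is necessary even when the human is perfect (Theorem 3).
3. We conclude that every policy is dominated by Nudge-Bandit with some $\Delta$ (Theorem 4), and we obtain the minimax regret with a fallible human (Corollary 1).
4. We extend the patient-wise bound to nonlinear reward classes of bounded eluder dimension (Theorem 5).

## 2 Related Work

**Recourse and Contextual Bandits:** Our model is that of Cao et al. (2024), with general recourse sets. A follow-up considers generalized linear rewards and language-model advisers (Cao et al., 2026). We use the confidence sets of Abbasi-Yadkori et al. (2011). Bonuses proportional to a variance are known as quasi-optimism (Lee and Oh, 2025; see arXiv:2612.09742 for linear bandits). The closest technique to ours is due to Jin (2026). That paper adds corrective offsets to a ridge estimator and charges their progress to a log-determinant. Its corrections come from an enumerated family, and no adviser is involved.

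**Hints and Queries:** Lattimore (2015) showed that favoring one arm of a multi-armed bandit raises the regret against the others. Cutkosky et al. (2022) found the corresponding frontier for one initial hint on the unit ball. Neither setting has contexts, a query budget, or advice whose quality varies over time. With $Q$ best-action queries and full feedback, Russo et al. (2024) obtain the rate $\min\{\sqrt T,T/Q\}$, so queries help only when $Q\gtrsim\sqrt T$. In our problem the gain is of order $\sqrt{Q/K}$ from $Q=K$ onward. Querying at random times goes back to label-efficient prediction (Cesa-Bianchi et al., 2005).

**Learning from Human Decisions:** Coactive learning (Shivaswamy and Joachims, 2012) and online inverse optimization (Bärmann et al., 2017) move a parameter along the difference between the human's action and the learner's. Sakaue et al. (2025) use a second-order update and allow suboptimal experts. Cai et al. (2026) obtain horizon-free regret efficiently. These methods see the human in every round and use no rewards. Running them on a subsample gives bounds proportional to $T/Q$ and no protection from a poor human.

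**Estimating an Optimal Value:** Theorem 2 uses the moment-matching method of Lepski et al. (1999) and Cai and Low (2011). Maiti et al. (2026) and arXiv:2612.11476 study the related task of estimating the optimal value of a linear bandit.

## 3 Linear Recourse Bandits with a Fallible Human

### 3.1 Model

In round $t$, a patient arrives with a nonempty compact *recourse set* $\mathcal C_t\subset\mathbb R^d$, which lists the feature vectors the patient can reach. In Cao et al. (2024), this set fixes the immutable features and keeps the mutable ones within distance $\gamma$ of their current values. We allow any compact set.

The decision maker selects $x_t\in\mathcal C_t$ and $a_t\in[K]$ and observes
$$y_t=r(x_t,a_t)+\varepsilon_t,\qquad r(x,a)=\theta_a^\top x.$$

**Assumption 1 (Boundedness).** We have $\|\theta_a\|\le1$ for all $a$, and $\|x\|\le1$ for all $x\in\mathcal C_t$. The noise $\varepsilon_t$ is centered and 1-sub-Gaussian given everything that precedes it.

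In every round the human has a proposal $(x_t^H,a_t^H)\in\mathcal C_t\times[K]$. The decision maker sees it only by making a *query*, and may query before acting. Recourse sets and proposals may depend on $\theta$ and on the entire past. A proposal may not depend on whether it is being queried.

Let $(x_t^*,a_t^*)$ be an optimal decision. The recourse regret and the human's error are
$$\mathsf{Regret}(T)=\sum_{t=1}^T\big(r(x_t^*,a_t^*)-r(x_t,a_t)\big),\qquad \eta_t=r(x_t^*,a_t^*)-r(x_t^H,a_t^H).$$
The case $K=1$ is the usual linear contextual bandit with arbitrary action sets. Throughout, $c$ and $C$ denote positive absolute constants.

### 3.2 Nudged Counterfactual Optimization

Fix a tolerance $\Delta\in(0,1]$ and a confidence level $\delta\in(0,1)$. Set
$$\nu=1+\log\frac{Kd}{\delta},\quad \rho=\sqrt\nu+\sqrt{2\log\frac K\delta+d\log(1+T)},\quad \alpha=\frac{6\rho^2}{\Delta},\quad p=\frac{\Delta^2}{d^2},$$
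and let $\Gamma=Kd\log(1+T)$. The design matrix and ridge estimate of treatment $a$ are
$$V_{ta}=\nu I+\sum_{s<t:\,a_s=a}x_sx_s^\top,\qquad\hat\theta_{ta}=V_{ta}^{-1}\sum_{s<t:\,a_s=a}x_sy_s.$$
Its uncertainty set is $\Theta_{ta}=\{w:\|w-\hat\theta_{ta}\|_{V_{ta}}\le\rho\}$.

An optimistic algorithm acts on the most favorable point of $\Theta_{ta}$. We let the human's past answers choose the point. The algorithm stores a *nudge* $m_{ta}\in\mathbb R^d$, sets $w_{ta}=\hat\theta_{ta}+V_{ta}^{-1}m_{ta}$, and solves
$$\max_{a\in[K]}\ \max_{x\in\mathcal C_t}\ \ I_t(x,a):=w_{ta}^\top x+2\alpha\|x\|^2_{V_{ta}^{-1}}.\tag{NCOP}$$

The objective is convex, so exact maximization can be hard. It is enough to control the sum of the optimization errors $e_t=\max_{x,a}I_t(x,a)-I_t(x_t,a_t)$.

**Lemma 1 (Efficient Solution for Ellipsoids and Boxes).** *Suppose each $\mathcal C_t$ is an explicit finite set, an ellipsoid or an axis-parallel box, possibly degenerate. There is a randomized polynomial-time rule for which $\sum_te_t\le1+124\alpha\Gamma$ with probability at least $1-\delta$.*

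Complete proofs of all results are in Appendix A.

## 4 Human-AI Collaboration by Nudging

### 4.1 Nudge-Bandit Algorithm

The algorithm asks about a random sample of patients. Each answer moves $w_t$ toward parameters that prefer the human's decision to the algorithm's. The move is clipped so that $w_{ta}$ stays in $\Theta_{ta}$.

**Algorithm 1: Nudge-Bandit**

Start with $m_a=0$ for all $a$. For $t=1,\dots,T$:

1. Observe $\mathcal C_t$ and obtain $(x_t,a_t)$ from (NCOP).
2. With probability $p$, independently of the past, query the human and do the following.
   - Add $\alpha x_t^H$ to $m_{a_t^H}$, and subtract $\alpha x_t$ from $m_{a_t}$.
   - Rescale any $m_a$ with $\|m_a\|_{V_{ta}^{-1}}>\rho$ so that this norm equals $\rho$.
3. Implement $(x_t,a_t)$, observe $y_t$, and update the ridge statistics.

The algorithm decides before it asks. Our analysis therefore also allows the proposal to depend on $(x_t,a_t)$.

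### 4.2 Regret Analysis

**Theorem 1 (Patient-Wise Guarantee).** *Let Assumption 1 hold, and solve (NCOP) exactly or as in Lemma 1. Algorithm 1 makes $T\Delta^2/d^2$ queries in expectation. With probability at least $1-4\delta$,*
$$\mathsf{Regret}(T)\le\sum_{t=1}^T\min\{\eta_t,\Delta\}+C\,\frac{Kd^2}{\Delta}\log^2\frac{2KdT}{\delta}.$$

**Proof Sketch:** We track the potential $\frac12\sum_a\|w_{ta}-\theta_a\|_{V_{ta}}^2$. All reward observations together raise it by only $\tilde O(Kd)$. Up to the exploration bonus, a query lowers it by $\alpha$ times the human's advantage over the algorithm. Clipping has two effects. A bad answer raises the potential by only $O(\alpha\Delta)$, and the regret of any round is at most $\Delta$ plus a bonus term. Hence each round can be charged the smaller of $\eta_t$ and $\Delta$. Random querying transfers the bound from the queried rounds to all rounds. $\square$

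The three guarantees of Section 1 follow by bounding the minimum by $\eta_t$ or by $\Delta$.

The coefficient of the sum is exactly one, so the human need not know the optimal decision. Suppose the human only edits the algorithm's decision and recovers a fraction $\kappa$ of its gap. Then $\sum_t\eta_t\le(1-\kappa)\mathsf{Regret}(T)$, and $K\lambda^2$ such edits give regret $\tilde O(M/(\kappa\lambda))$.

### 4.3 Lower Bounds and Optimality

An *error profile* is a vector $\bar\eta\in[0,2]^T$. For a policy $\pi$, let $R_\pi(\bar\eta)$ be the supremum of its expected regret over instances in which $\eta_t\le\bar\eta_t$ for all $t$. Thus $R_\pi(0)$ is its worst-case regret with a perfect human, and $R_\pi(\bar\eta)\ge R_\pi(0)$. Let $Q_\pi$ be the supremum of its expected number of queries when the human is perfect.

**Assumption 2 (Problem Size).** $K\ge2$, $T\ge16Kd^2$ and $d\ge C_0\log T$, where $C_0$ is a sufficiently large absolute constant.

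The hard instances below use box constraints, Gaussian noise, and a sequence of patients fixed in advance.

**Theorem 2 (Price of a Warm Start).** *Under Assumption 2, every policy $\pi$ and every profile $\bar\eta$ satisfy*
$$R_\pi(\bar\eta)\ge\frac{c}{\log d\,\log T}\sum_{t=1}^T\min\Big\{\bar\eta_t,\frac{Kd^2}{R_\pi(0)}\Big\}.$$

**Proof Sketch:** The human always recommends a baseline treatment. Under a box constraint, the best value of any other treatment is an $\ell_1$ norm minus a constant. Deciding whether it lies $\Delta$ above or below the baseline takes about $d^2/\Delta^2$ trials. A policy either pays $Kd^2/\Delta$ for these trials when the human is right, or overlooks errors of size $\Delta$ when the human is wrong. $\square$

In particular, no policy has regret $\tilde O(\min\{\eta T,M\})$ on all instances without knowing $\eta$. Zero regret with a perfect human forces nearly linear regret with a bad one.

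**Theorem 3 (Necessary Human Effort).** *Under Assumption 2, every policy with $Q_\pi\le T/d^2$ satisfies*
$$R_\pi(0)\ge\frac{c_0\,Kd}{\log T}\sqrt{\frac{T}{K+Q_\pi}}$$
*for an absolute constant $c_0\in(0,1)$.*

**Proof Sketch:** For a small budget, we split the mutable features into more independent subproblems than there are queries. For a large budget, we hide rare patient types that benefit from a non-baseline treatment. Queries seldom land on these types, and finding them from rewards costs as much as missing them. $\square$

Together, these bounds show that choosing $\Delta$ is essentially the only design decision.

**Theorem 4 (Optimality Guarantee).** *Let Assumption 2 hold and let $\pi$ be any policy. There is a $\Delta\in(0,1]$ such that Nudge-Bandit with $\delta=1/T$ makes at most $Q_\pi+K$ queries in expectation and satisfies*
$$R_{\mathrm{Nudge}}(\bar\eta)\le C\log^3T\,\big(R_\pi(\bar\eta)+Kd^2\big)\qquad\text{for all }\bar\eta\in[0,2]^T.$$

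**Corollary 1 (Minimax Regret with a Fallible Human).** *Let Assumption 2 hold and let $K\le Q\le T/d^2$. Suppose the human is optimal except on at most $n$ patients, where $n\le T$ is known but the patients are not. The minimax expected regret over policies that make at most $Q$ queries in expectation is*
$$\tilde\Theta\Big(d\sqrt{Kn}+Kd\sqrt{T/Q}\Big).$$

Advice thus replaces the horizon $T$ in $d\sqrt{KT}$ by $n+KT/Q$.

For $K=2$, our hard instances are ordinary linear contextual bandits in dimension $2d$, with parameter norm at most one. In the same range of $d$ and $T$, the minimax regret of linear contextual bandits with $1\le Q\le T/d^2$ best-action queries is therefore $\tilde\Theta(d\sqrt{T/Q})$.

### 4.4 Nonlinear Rewards

Now let $z$ denote a patient together with a recommendation, chosen from a finite set $\mathcal Z_t$ in round $t$. The mean reward is $f^*(z)$, where $f^*$ belongs to a known finite class $\mathcal F$ of functions into $[-1,1]$. Because $f^*$ acts on the recommendation, it can include the effect of partial compliance. Let $d_E\ge1$ bound the eluder dimension of $\mathcal F$ at scale $T^{-1/2}$ (Russo and Van Roy, 2013).

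**Theorem 5 (Patient-Wise Guarantee for General Rewards).** *For $T\ge2$ and $\Delta\in(0,1]$, there is a policy that makes $T\Delta^2/d_E$ queries in expectation and satisfies*
$$\mathbb E\,\mathsf{Regret}(T)\le\mathbb E\sum_{t=1}^T\min\{\eta_t,\Delta\}+C\,\frac{d_E\log(|\mathcal F|T)\log T}{\Delta}.$$

**Proof Sketch:** We replace the nudge by multiplicative weights on the confidence set. The weights are updated only when both decisions have small confidence width. $\square$

Here a gain of $\lambda$ over the rate $\sqrt{d_ET\log|\mathcal F|}$ uses $\lambda^2\log|\mathcal F|$ queries. We do not claim that this count is optimal.

## 5 Conclusion and Future Work

In linear recourse bandits, dividing the regret by $\lambda$ under good advice takes about $K\lambda^2$ queries and multiplies the worst-case regret by $\lambda$. Nudge-Bandit attains this trade-off and is optimal for every error profile between the two extremes.

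Several questions remain. The logarithmic factors are not tight. The lower bounds use boxes, and a particular geometry can allow a better trade-off, as the unit ball does in Cutkosky et al. (2022). The optimal effort for nonlinear classes is unknown. Finally, our results are theoretical, and the algorithm has not been tested on clinical data.

## Appendix A: Proofs

We identify a decision $(x,a)$ with the vector in $\mathbb R^{Kd}$ that has $x$ in block $a$ and zeros elsewhere. Let $z_t$, $h_t$ and $z_t^*$ be the algorithm's, the human's and the optimal decision. Stack the parameters into $\theta$ and $w_t$, let $V_t$ be the block-diagonal design matrix, and put $\sigma_t=\|z_t\|_{V_t^{-1}}\le1$. The determinant lemma gives
$$\sum_t\log(1+\sigma_t^2)=\log\det(V_{T+1}/\nu)\le\Gamma,\qquad\sum_t\sigma_t^2\le2\Gamma.\tag{2}$$
We use Ville's inequality: a nonnegative supermartingale ever exceeds $1/\delta$ times its initial value with probability at most $\delta$.

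### Proof of Lemma 1

A finite set is handled by enumeration. For an ellipsoid, (NCOP) consists of $K$ trust-region problems. Each can be solved to additive error $1/T$ in polynomial time (Ye, 1992).

*The rule for boxes.* Maintain numbers $\Lambda_{aj}$, initially 1. Let the current box have center $x^0$ and half-widths $\gamma_j\le1$. Dropping the index $t$, define for each $a$
$$U_a=\{j:|w_{aj}|<8\alpha\gamma_j/\Lambda_{aj}\},\qquad\omega_a=\sum_{j\in U_a}\gamma_j^2/\Lambda_{aj}.$$
Let $\bar x_{aj}=x^0_j$ for $j\in U_a$, and $\bar x_{aj}=x^0_j+\gamma_j\operatorname{sign}(w_{aj})$ otherwise. Choose $a_t$ to maximize
$$J_a=w_a^\top\bar x_a+4\alpha\|\bar x_a\|_{V_a^{-1}}^2+12\alpha\omega_a.$$
Obtain $x_t$ from $\bar x_{a_t}$ by adding $\pm\gamma_j$, with independent uniform signs, to the coordinates $j\in U_{a_t}$. Then increase $\Lambda_{a_tj}$ by $\gamma_j^2/2$ for those coordinates.

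*A diagonal lower bound on $V_t$.* Let $X_t=z_tz_t^\top$, and let $S_t=\mathbb E_tX_t$ be its conditional mean before the signs are drawn. Since $0\preceq X_t\preceq I$, we have $e^{-X_t}\preceq I-X_t/2$. Hence $\log\mathbb E_te^{-X_t}\preceq-S_t/2$.

For fixed symmetric $H$ and random symmetric $X$, we have $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\log\mathbb Ee^X}$ (Tropp, 2012, Corollary 3.3). So $\operatorname{tr}\exp\sum_{s<t}(S_s/2-X_s)$ is a supermartingale starting at $Kd$. With probability at least $1-\delta$, for all $t$,
$$V_t\succeq\Big(\nu-\log\frac{Kd}\delta\Big)I+\frac12\sum_{s<t}S_s\succeq\operatorname{diag}(\Lambda).$$
The last step holds because $S_s$ dominates the conditional covariance of $z_s$.

*The optimization error.* Work on this event. For $x$ in the box, put $u=x-\bar x_a$. Then
$$I_t(x,a)\le w_a^\top\bar x_a+4\alpha\|\bar x_a\|^2_{V_a^{-1}}+\sum_j\Big(w_{aj}u_j+\frac{4\alpha u_j^2}{\Lambda_{aj}}\Big).$$
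If $j\notin U_a$, then $w_{aj}u_j=-|w_{aj}||u_j|$ and $|u_j|\le2\gamma_j$, so the summand is nonpositive. If $j\in U_a$, it is at most $12\alpha\gamma_j^2/\Lambda_{aj}$. Thus $I_t(x,a)\le J_a\le J_{a_t}$.

For $a=a_t$ we also have
$$w_a^\top\bar x_a\le w_a^\top x_t+8\alpha\omega_a,\qquad\|\bar x_a\|^2_{V_a^{-1}}\le2\sigma_t^2+2\omega_a.$$
Therefore $e_t\le6\alpha\sigma_t^2+28\alpha\omega_{a_t}$. Each term $\gamma_j^2/\Lambda_{aj}$ is at most four times the resulting increase of $\log\Lambda_{aj}$, so $\sum_t\omega_{a_t}\le4\Gamma$. With (2), the box rounds contribute at most $124\alpha\Gamma$. $\square$

### Proof of Theorem 1

By Theorem 2 of Abbasi-Yadkori et al. (2011) and a union bound, with probability at least $1-\delta$,
$$\|\hat\theta_{ta}-\theta_a\|_{V_{ta}}\le\sqrt\nu+\sqrt{2\log(K/\delta)+\log\det(V_{ta}/\nu)}\le\rho$$
for all $t\le T$ and all $a$. On this event $\theta\in\Theta_t:=\prod_a\Theta_{ta}$ for all $t$.

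We always have $w_t\in\Theta_t$. Indeed, $\|w_{ta}-\hat\theta_{ta}\|_{V_{ta}}=\|m_{ta}\|_{V_{ta}^{-1}}$. Rescaling keeps this at most $\rho$, and enlarging $V_{ta}$ cannot increase it.

Let $g_t=h_t-z_t$, and let $Z_t$ indicate a query. A query replaces $w_t$ by $w_t^+$, the $V_t$-projection of $w_t+\alpha V_t^{-1}g_t$ onto $\Theta_t$. In every round, queried or not, define
$$\Phi_t=\tfrac12\|w_t-\theta\|_{V_t}^2,\qquad D_t=\Phi_t-\tfrac12\|w_t^+-\theta\|^2_{V_t},\qquad Y_t=D_t-\frac{D_t^2}{16\rho^2}.$$
These quantities are determined before $Z_t$ is drawn. Also put $\mathrm{reg}_t=\theta^\top(z_t^*-z_t)$ and $s_t=4\alpha\sigma_t^2+e_t$.

*Step 1: one round.* We show that if $\theta\in\Theta_t$, then
$$\mathrm{reg}_t\le\min\{\eta_t,\Delta\}+s_t+Y_t/\alpha.\tag{3}$$
Projection does not increase the distance to $\theta$, so
$$D_t\ge\alpha(\theta-w_t)^\top g_t-\tfrac12\alpha^2\|g_t\|^2_{V_t^{-1}}.$$

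At most two blocks change. In each of them, $w_{ta}$ and $w_{ta}^+$ are within $V_{ta}$-distance $2\rho$ of $\theta_a$. Projection is nonexpansive, so they are within $\alpha\|g_{ta}\|_{V_{ta}^{-1}}$ of each other. The block therefore contributes at most $\min\{2\rho^2,\,2\rho\alpha\|g_{ta}\|_{V_{ta}^{-1}}\}$ to $|D_t|$. This gives
$$|D_t|\le4\rho^2,\qquad D_t^2\le8\rho^2\alpha^2\|g_t\|^2_{V_t^{-1}}.\tag{4}$$
Consequently,
$$Y_t/\alpha\ge\theta^\top g_t-\big(w_t^\top g_t+\alpha\|g_t\|^2_{V_t^{-1}}\big).$$
Since $\|g_t\|^2_{V_t^{-1}}\le2\|h_t\|^2_{V_t^{-1}}+2\sigma_t^2$, the term in parentheses is at most $I_t(h_t)-I_t(z_t)+4\alpha\sigma_t^2\le s_t$. Also $\theta^\top g_t=\mathrm{reg}_t-\eta_t$. This proves (3) with $\eta_t$ in place of the minimum.

For the other branch, note that $z_t^*$ and $z_t$ each lie in a single block. Put $u=\|z_t^*\|_{V_t^{-1}}$. Then
$$\begin{aligned}\mathrm{reg}_t&\le2\rho u+w_t^\top(z_t^*-z_t)+2\rho\sigma_t\\&\le(2\rho u-2\alpha u^2)+(2\rho\sigma_t-2\alpha\sigma_t^2)+s_t\le\rho^2/\alpha+s_t.\end{aligned}$$
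By (4), $Y_t\ge-5\rho^2$. Hence $\mathrm{reg}_t\le6\rho^2/\alpha+s_t+Y_t/\alpha$. As $6\rho^2/\alpha=\Delta$, this proves (3).

*Step 2: the effect of rewards on the potential.* Let $w_t'=w_t^+$ if $Z_t=1$, and $w_t'=w_t$ otherwise. Put $\mu_t=(w_t'-\theta)^\top z_t$. The ridge update leaves the nudge unchanged, so
$$V_{t+1}(w_{t+1}-\theta)=V_t(w_t'-\theta)+z_t\varepsilon_t.$$
The Sherman–Morrison formula gives
$$\Phi_{t+1}=\Phi_t-Z_tD_t+\xi_t,\qquad\xi_t=\frac{\varepsilon_t^2}2-\frac{(\varepsilon_t-\mu_t)^2}{2(1+\sigma_t^2)}.$$
A Gaussian integral shows that
$$\frac{e^{\xi_t}}{\sqrt{1+\sigma_t^2}}=\mathbb E_{X\sim N(\mu_t,\sigma_t^2)}\,e^{X\varepsilon_t-X^2/2}.$$
By sub-Gaussianity, the right side has conditional expectation at most one. Ville's inequality and (2) give $\sum_t\xi_t\le\Gamma/2+\log(1/\delta)$ with probability at least $1-\delta$. Since $\Phi_{T+1}\ge0$ and $\Phi_1\le\nu K/2$,
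$$\sum_tZ_tD_t\le\frac{\nu K+\Gamma}2+\log\frac1\delta\le\frac{K\rho^2}{2}+\log\frac1\delta.\tag{5}$$

*Step 3: from queried rounds to all rounds.* Let $v_t=\mathbf 1\{\theta\in\Theta_t\}D_t/(16\rho^2)$. By (4), $|v_t|\le1/4$. Conditionally on everything before $Z_t$,
$$\mathbb E\,e^{-Z_tv_t}=1+p(e^{-v_t}-1)\le e^{-p(v_t-v_t^2)}.$$
By Ville's inequality, with probability at least $1-\delta$,
$$p\sum_t(v_t-v_t^2)\le\sum_tZ_tv_t+\log(1/\delta).$$
On the confidence event, multiply by $16\rho^2$ and apply (5) to get
$$p\sum_tY_t\le K\rho^2/2+17\rho^2\log(1/\delta).$$

*Step 4: summation.* Sum (3), and use (2) and Lemma 1. With probability at least $1-4\delta$,
$$\mathsf{Regret}(T)\le\sum_t\min\{\eta_t,\Delta\}+1+132\alpha\Gamma+\frac{\Delta\,(K+3\log(1/\delta))}{p}.$$
Now substitute $\alpha=6\rho^2/\Delta$, $p=\Delta^2/d^2$ and $\rho^2=O(d\log(2KdT/\delta))$. The number of queries is binomial with mean $pT$. $\square$

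### Proof of Theorem 2

In the lower bounds the noise is standard normal. A *null patient* has $\mathcal C_t=\{0\}$ and a fixed human proposal. Such a round causes no regret and reveals nothing.

Write $G=R_\pi(0)$, with $Kd^2/0=\infty$. Let $\bar\eta_{(n)}$ be the $n$-th largest entry of $\bar\eta$. For a small constant $c_1$, we prove that for every $n$,
$$R_\pi(\bar\eta)\ge n\Delta_0/8,\qquad\text{where }\Delta_0=\frac{c_1}{\log d}\min\{\bar\eta_{(n)},Kd^2/G\}.\tag{6}$$
Dividing by $n$ and summing over $n\le T$ then proves the theorem. We may assume $\Delta_0>0$.

*Priors.* Let $d'=d-1$, and let $q$ be the least even integer with $2^q\ge8d'$. We use Lemma 1 of Cai and Low (2011), together with Bernstein's bound on polynomial approximation of $|x|$. It gives probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose first $q$ moments agree, and whose absolute first moments $\mu_0,\mu_1$ satisfy $\chi:=\mu_1-\mu_0\ge c/q$.

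Let $\Pi_i$ be the law of $\xi\sim\nu_i^{\otimes d'}$ conditioned on
$$\big|\,\|\xi\|_1/d'-\mu_i\,\big|\le\chi/4.$$
By Hoeffding's inequality, the conditioning removes probability at most $2e^{-d'\chi^2/8}$. This is at most $1/16$, since $d$ is large under Assumption 2.

*Instances.* On the $n$ rounds with the largest $\bar\eta_t$, let
$$\mathcal C_t=\{1/2\}\times[-\gamma,\gamma]^{d'},\qquad\gamma=1/(2\sqrt{d'}).$$
All other patients are null. Let $\theta_K=0$, and let the human always propose treatment $K$ at the center of the box. Put $A=4\Delta_0/\chi$ and $b=A/(\gamma d')$. For $a<K$, let
$$\theta_a=\big(-A(\mu_0+\mu_1),\ b\,\xi_a\big).$$
Then $\|\theta_a\|^2\le8A^2\le1$ if $c_1$ is small.

The best value of treatment $a$ is $A\big(\|\xi_a\|_1/d'-(\mu_0+\mu_1)/2\big)$. It lies in $[-3\Delta_0,-\Delta_0]$ under $\Pi_0$ and in $[\Delta_0,3\Delta_0]$ under $\Pi_1$.

Under $P_0$, draw all $\xi_a$ independently from $\Pi_0$. The human is then perfect. Let $N_a$ count the uses of $a$ on non-null patients. Each use costs at least $\Delta_0$, so some $a<K$ has
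$$\mathbb E_0N_a\le\frac{G}{(K-1)\Delta_0}.$$
Fix this $a$. Under $P_1$, draw $\xi_a$ from $\Pi_1$ instead. The human's error on non-null patients is then at most $3\Delta_0\le\bar\eta_{(n)}$, so the profile is respected.

*Indistinguishability.* Let
$$k=\Big\lfloor\min\Big\{\frac n2,\frac{qd'^2}{11A^2}\Big\}\Big\rfloor,\qquad E=\{N_a\le k\}.$$
We claim that $|P_0(E)-P_1(E)|\le1/4$. Removing the conditioning on $\xi_a$ under both laws costs at most $1/8$. We then change the law of its coordinates from $\nu_0$ to $\nu_1$, one at a time.

Consider coordinate $j$, and condition on all other parameters. A use of $a$ with recourse coordinate $u\in[-\gamma,\gamma]$ returns a known constant plus $bu\xi_{aj}+N(0,1)$. The latter can be simulated from $W\sim N(b\gamma\xi_{aj},1)$ as
$$(u/\gamma)W+\sqrt{1-u^2/\gamma^2}\,W',$$
with $W'$ an independent standard normal. No other observation depends on $\xi_{aj}$.

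The event $E$ is decided before the reward of use $k+1$ is seen. It is therefore a randomized function of $k$ conditionally independent copies of $W$. Their sufficient statistic is $\sigma\xi_{aj}+N(0,1)$, where $\sigma^2=kb^2\gamma^2\le q/11$.

Relative to $N(0,1)$, this statistic has density $\sum_i\sigma^i\mathbb E[\xi_{aj}^i]H_i/i!$. Here the Hermite polynomials $H_i$ are orthogonal, with squared norm $i!$. By moment matching and Cauchy–Schwarz, the total variation between its two laws is at most
$$\Big(\sum_{i>q}\frac{\sigma^{2i}}{i!}\Big)^{1/2}\le\Big(\sum_{i>q}4^{-i}\Big)^{1/2}\le2^{-q}\le\frac1{8d'}.$$
Summing over the $d'$ coordinates proves the claim.

*Conclusion.* Suppose first that $G\le(K-1)\Delta_0(k+1)/4$. Markov's inequality gives $P_0(E)\ge3/4$, so $P_1(E)\ge1/2$. On $E$, at least $n/2$ patients each cost $\Delta_0$ or more under $P_1$. Hence $R_\pi(\bar\eta)\ge n\Delta_0/4$.

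Otherwise, since $q\chi^2\ge c/\log d$,
$$G>\min\Big\{\frac{n\Delta_0}8,\ \frac{cKd^2}{\Delta_0\log d}\Big\}.$$
For small $c_1$ the second term is at least $G$. Therefore $R_\pi(\bar\eta)\ge G>n\Delta_0/8$. This proves (6). $\square$

### Proof of Theorem 3

Put $Q=K+Q_\pi\le2T/d^2$ and $\ell=\lceil16\log T\rceil\le d/4$. There exist $T$ unit vectors in $\mathbb R^\ell$ with pairwise inner products at most $1/2$. To see this, take random sign vectors scaled by $\ell^{-1/2}$. Each pair fails with probability at most $e^{-\ell/8}\le T^{-2}$.

Below, vectors $v$ with distinct indices are distinct members of this family. Unused coordinates are zero, and unused rounds have null patients.

**Case 1: $Q\le Kd/16$.** Set
$$m=\lceil4Q/K\rceil\le5Q/K,\qquad k=\Big\lfloor\frac d{2m}\Big\rfloor\ge\frac d{4m},\qquad n=\Big\lfloor\frac T{Km}\Big\rfloor\ge\frac T{2Km}.$$
Use $\ell$ immutable coordinates and $m$ further blocks of size $k$. Each patient type $(a,g)\in[K]\times[m]$ appears $n$ times. Its immutable part is $v_a/2$. Its block $g$ ranges over $[-\gamma,\gamma]^k$, where $\gamma=1/(2\sqrt k)$, and its other blocks are zero.

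Let $\theta_a=(v_a/2,\ bs_a)$, where $b^2=k/(4n)$ and the signs $s_a\in\{\pm1\}^{mk}$ are uniform and independent. We have $b^2mk\le Kd^2/(8T)\le1/128$. Hence $\|\theta_a\|^2\le1/2$, and $b\gamma k\le1/32$ because $m\ge4$.

On type $(a,g)$, the optimal decision is treatment $a$ with recourse $u_j=\gamma s_{aj}$ in block $g$. The human proposes this decision. Any other treatment loses at least $1/8\ge2b\gamma k$. So, whichever treatment is used, recourse $u$ has regret at least $b\sum_{j\in g}(\gamma-s_{aj}u_j)$.

For $j$ in block $g$, let $\bar u_{aj}$ be the average of $u_j$ over the patients of type $(a,g)$. Then
$$\mathsf{Regret}(T)\ge nb\sum_{a,j}(\gamma-s_{aj}\bar u_{aj}).\tag{7}$$

Let $s'$ be $s$ with the sign $s_{aj}$ flipped. Let $N_{ag}$ count the uses of $a$ on patients whose free block is $g$. We pass from $P_s$ to $P_{s'}$ by changing first the human's answers and then the rewards. The answers differ only on type $(a,g)$. Each use counted by $N_{ag}$ contributes KL divergence at most $2b^2\gamma^2=1/(8n)$, and other rounds contribute none. Pinsker's inequality gives
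$$\mathrm{TV}(P_s,P_{s'})\le P_s\big(\text{type }(a,g)\text{ is queried}\big)+\sqrt{\mathbb E_{s'}N_{ag}/(16n)}.$$

Average over $s$ and $(a,j)$. The first term averages to at most $Q/(Km)\le1/4$. Since $\sum_{a,g}N_{ag}=Kmn$, Jensen's inequality bounds the average of the second by $1/4$.

Pairing $s$ with $s'$ gives
$$\mathbb E_s[s_{aj}\bar u_{aj}]+\mathbb E_{s'}[s'_{aj}\bar u_{aj}]\le2\gamma\,\mathrm{TV}(P_s,P_{s'}).$$
So $\mathbb E_s[s_{aj}\bar u_{aj}]$ averages to at most $\gamma/2$. By (7), the average regret is at least
$$\frac{Kmk\,nb\gamma}2=\frac{Kmk\sqrt n}8\ge\frac{Kd}{32}\sqrt{\frac T{10Q}}.$$

**Case 2: $Q>Kd/16$.** Set
$$m=\lfloor(d-1)/\ell\rfloor\ge d/(2\ell),\quad S=(K-1)m,\quad N=\lceil8Q/S\rceil,\quad n=\lfloor T/(SN)\rfloor.$$
Since $SN\le8Q+Kd\le24Q$, we have $n\ge T/(48Q)\ge d^2/96$. Put $b^2=1/(32n)$.

Use one constant coordinate and $m$ blocks of size $\ell$. Each type $(a,g,i)\in[K-1]\times[m]\times[N]$ appears $n$ times. Its recourse set is a single point, with first coordinate $1/2$ and with $v_{a,i}/2$ in block $g$.

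Independently for each $(a,g)$, let $i_{ag}=0$ with probability $1/2$, and otherwise let it be uniform on $[N]$. Let $\theta_K=0$. For $a<K$, the first coordinate of $\theta_a$ is $-6b$. Its block $g$ is $8b\,v_{a,i_{ag}}$ if $i_{ag}\ne0$, and zero otherwise. Then $\|\theta_a\|^2\le100mb^2\le300/d\le1$.

Call the type $(a,g,i_{ag})$ *special* for $a$. Treatment $a<K$ has mean reward $b$ on its special types and at most $-b$ on all other types. The perfect human proposes $a$ on types special for $a$, and $K$ otherwise.

Charge $b$ to $(a,g)$ in two situations:

- $a$ is used on a block-$g$ patient whose type is not special for $a$;
- $a$ is not used on a patient of the special type $(a,g,i_{ag})$.

The regret is at least the total charge.

Fix $(a,g)$, and let $P_i$ be the law given $i_{ag}=i$. Let $E$ be the event that $a$ is used at most $n/2$ times on block-$g$ patients. The charge to $(a,g)$ is at least $bn/2$ on $E^c$ under $P_0$, and on $E$ under $P_i$ for $i\ge1$.

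We pass from $P_0$ to $P_i$ by changing first the answers and then the rewards. The answers differ only on type $(a,g,i)$. The mean rewards differ only when $a$ is used in block $g$, and then by at most $4b$. At most $n/2$ such rewards are seen before $E$ is decided, so they contribute KL divergence at most $4nb^2=1/8$. Therefore
$$P_i(E)\ge P_0(E)-\tfrac14-P_0\big(\text{type }(a,g,i)\text{ is queried}\big).$$

Let $Q_{ag}$ count the queries on the types $(a,g,\cdot)$. The expected charge to $(a,g)$ is at least
$$\frac{bn}4\Big(\frac34-\frac{\mathbb E_0Q_{ag}}N\Big).$$
Since $i_{ag}=0$ has prior probability $1/2$, we have $\mathbb E_0Q_{ag}\le2\,\mathbb EQ_{ag}$. Also $\sum_{a,g}\mathbb EQ_{ag}\le Q$. Summing over $(a,g)$, the average regret is at least
$$\frac{bn}4\Big(\frac{3S}4-\frac{2Q}N\Big)\ge\frac{bnS}8\ge\frac{cKd}{\ell}\sqrt{\frac TQ}.\qquad\square$$

### Proof of Theorem 4

Let $G=R_\pi(0)$, and define
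$$\Delta_1=d\sqrt{K/T}\le\frac14,\qquad\Delta_2=\frac{c_0Kd^2}{G\log T},\qquad\Delta=\min\{1,\max\{\Delta_1,\Delta_2\}\}.$$

*Queries.* If $Q_\pi>T/d^2$, then $T\Delta^2/d^2\le Q_\pi$. Otherwise Theorem 3 gives $\Delta_2\le d\sqrt{(K+Q_\pi)/T}$, so $T\Delta^2/d^2\le K+Q_\pi$.

*Regret.* The regret never exceeds $2T$, and $Kd\le T$. So Theorem 1 gives
$$R_{\mathrm{Nudge}}(\bar\eta)\le\sum_t\min\{\bar\eta_t,\Delta\}+\frac{CKd^2\log^2T}{\Delta}.$$

If $\Delta_2\le\Delta_1$, the right side is $O(M\log^2T)$. In this case $R_\pi(\bar\eta)\ge G\ge c_0M/\log T$, which proves the claim.

Otherwise $\Delta=\min\{1,\Delta_2\}\le Kd^2/G$. By Theorem 2, the sum is at most $C\log^2T\cdot R_\pi(\bar\eta)$. Moreover $Kd^2/\Delta\le Kd^2+G\log T/c_0$, and $G\le R_\pi(\bar\eta)$. $\square$

### Proof of Corollary 1

For the upper bound, take
$$\Delta=\min\{d\sqrt{Q/T},\ d\sqrt{K/n}\}\le1.$$
Theorem 1 gives at most $Q$ expected queries and regret $n\Delta+\tilde O(Kd^2/\Delta)$, which is the claimed rate.

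For the lower bound, let $G=R_\pi(0)$. Theorem 3 gives $G=\tilde\Omega(Kd\sqrt{T/Q})$. If $n\le Kd^2$, this suffices, because $d\sqrt{Kn}\le Kd^2\le Kd\sqrt{T/Q}$.

If $n>Kd^2$, apply Theorem 2 to a profile with $n$ entries equal to 1 and the rest zero. Up to logarithmic factors, the worst-case regret is at least
$$\max\{G,\ n\min\{1,Kd^2/G\}\}\ge d\sqrt{Kn}.\qquad\square$$

### Proof of Theorem 5

Let $\hat f_t$ be the least-squares estimate in $\mathcal F$, and let $\beta=8\log(|\mathcal F|T)$. Define
$$\mathcal F_t=\Big\{f\in\mathcal F:\sum_{s<t}(f-\hat f_t)^2(z_s)\le\beta\Big\},\qquad b_t(z)=\max_{f,f'\in\mathcal F_t}(f-f')(z).$$
We use two results of Russo and Van Roy (2013, Propositions 2 and 3).

- With probability at least $1-2/T$, we have $f^*\in\mathcal F_t$ for all $t$.
- For any sequence of decisions and any $\epsilon\ge T^{-1/2}$, at most $(4\beta/\epsilon^2+1)d_E$ rounds have $b_t(z_t)>\epsilon$.

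Integrating the second bound against $2\epsilon\,d\epsilon$ over $[T^{-1/2},2]$ gives
$$\sum_tb_t(z_t)^2\le Cd_E\beta\log T.\tag{8}$$

*The policy.* Put $\tau=\Delta/2$ and $p=\Delta^2/d_E$, and give every $f$ initial weight one. In round $t$, set the weights outside $\mathcal F_t$ to zero, and let $\bar f_t$ be the weighted mean function. If no weight remains, act arbitrarily. Choose $z_t$ to maximize $\bar f_t+4b_t^2/\tau$ over $\mathcal Z_t$.

For the human's proposal $h_t$, put $W_t=b_t(h_t)+b_t(z_t)$ and
$$u_t(f)=\frac{(f-\bar f_t)(h_t)-(f-\bar f_t)(z_t)}{\tau}\,\mathbf 1\{W_t\le\tau/2\}.$$
With probability $p$, query the human and multiply each weight by $1+u_t(f)$. We have $|u_t|\le1/2$ on the support of the weights, and $u_t$ has weighted mean zero. So the total weight never increases.

*One round.* Call round $t$ *valid* if $f^*\in\mathcal F_s$ for all $s\le t$. In a valid round, let $Y_t=\log(1+u_t(f^*))\ge-1$. We claim that
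$$(f^*-\bar f_t)(h_t)-(f^*-\bar f_t)(z_t)\le\tau Y_t+2W_t^2/\tau.$$
If $W_t\le\tau/2$, this follows from $\log(1+u)\ge u-u^2$ and $|u_t(f^*)|\le W_t/\tau$. Otherwise $Y_t=0$, and the left side is at most $W_t\le2W_t^2/\tau$.

Since $2W_t^2\le4b_t(h_t)^2+4b_t(z_t)^2$, the choice of $z_t$ gives
$$\mathrm{reg}_t\le\eta_t+\tau Y_t+8b_t(z_t)^2/\tau.$$
Next, apply $b-4b^2/\tau\le\tau/16$ at both $z_t^*$ and $z_t$. The choice of $z_t$ then gives
$$\mathrm{reg}_t\le\tau/8+8b_t(z_t)^2/\tau\le\Delta+\tau Y_t+8b_t(z_t)^2/\tau.$$
Together, these show that
$$\mathrm{reg}_t\le\min\{\eta_t,\Delta\}+\tau Y_t+8b_t(z_t)^2/\tau.\tag{9}$$

*Summation.* The weight of $f^*$ never exceeds $|\mathcal F|$. So the sum of $Y_t$ over valid queried rounds is at most $\log|\mathcal F|$. Both validity and $Y_t$ are determined before the query coin is drawn. Hence
$$\mathbb E\sum_{t\text{ valid}}Y_t\le\frac{\log|\mathcal F|}{p}.$$
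Invalid rounds contribute at most $2T\cdot2/T=4$ to the expected regret. Summing (9) and applying (8) completes the proof. $\square$

## Appendix B: Discussion on Assumptions

Theorem 1 places no condition on the diversity of the patients or on the quality of the human. Its one behavioral requirement is that a proposal does not depend on the current query coin. Some such requirement is needed. A human who is right only when not asked has few errors but conveys no information.

Assumption 2 is used only for the lower bounds and their consequences. The condition $T\ge16Kd^2$ makes the unassisted rate $M$ smaller than $T$. The condition $d\ge C_0\log T$ supplies the well-separated patient types in Theorem 3. Theorem 2 needs only that $d$ exceed an absolute constant.

The boxes in the lower bounds may have sides of length zero, and their side lengths may vary between patients. This corresponds to patients who differ in which features they can change.
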